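\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Op}{Op}
\newcommand{\q}{\mathbf q}
\newcommand{\p}{\mathbf p}
\newcommand{\N}{\mathbf N}
\newcommand{\LL}{\mathbf L}
\newcommand{\UU}{\mathbf U}
\newcommand{\BB}{\mathbf B}
\newcommand{\OO}{\mathbf O}
\newcommand{\VV}{\mathbf V}
\newcommand{\WW}{\mathbf W}
\newcommand{\RR}{\mathbf R}
\newcommand{\QQ}{\mathbf Q}
\newcommand{\TT}{\mathbf T}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}

\title{Energy bound and periodic observables of a dissipative\\
GKP qubit from a single identity}
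\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short common proof of the three theorems of Sellem, Robin,
Campagne-Ibarcq and Rouchon on a Lindblad equation that protects a
Gottesman-Kitaev-Preskill (GKP) qubit. On the observables concerned, the
product rule splits the generator into a drift-diffusion operator and a
remainder made of commutators with the stabilizers. For smooth periodic
observables of the square and hexagonal codes the remainder vanishes, which
gives their diffusion equation on the torus, quadrature noise included. For
the photon number it is controlled by the Cauchy-Schwarz inequality. This
gives the energy bound with a slightly better constant, for $2M\geq4$
dissipators, finite initial energy and the original smallness condition on
the regularization. For the square code we also obtain the exponentially
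small eigenvalue of the diffusion by elementary means.
\end{abstract}

\section*{Introduction}

Quantum error correction protects a qubit by embedding it in a larger
Hilbert space. The GKP code~\cite{gkp} uses a single harmonic oscillator,
and its code states form periodic grids in phase space. Such states have
been stabilized in discrete time with the help of an ancilla
qubit~\cite{campagne,deneeve}. Engineered dissipation offers a way to do so
in continuous time.

In~\cite{royer}, a Lindblad equation with two dissipators was studied
numerically for this purpose. In~\cite{cdc}, convergence rates were obtained
for an equation with four dissipators. A first-order approximation of the
latter, suited to superconducting circuits, was proposed in~\cite{prx} and
is the equation considered here.

In~\cite{srcr}, Sellem, Robin, Campagne-Ibarcq and Rouchon give three
theorems on this equation. Their Theorem~1 bounds the energy. Their
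Theorems~3 and~5 reduce the evolution of periodic observables to a diffusion
on a torus, for the square and the hexagonal code respectively (see
also~\cite[Appendix~B]{prx}). To bound the energy, they treat $\q^2$ and
$\p^2$ separately, expand and reorder the resulting products of polynomial
and trigonometric operators, and apply four operator inequalities. Two
further computations handle the square code and quadrature noise, and the
longer hexagonal computation is omitted. The same method was recently
adapted to an equation with two dissipators~\cite{rrs}.

Here, one identity (Lemma~\ref{lem:split}) replaces these separate
computations. In the energy estimate, the reordering is avoided altogether:
the one delicate term is kept as a product of a unitary and two linear
factors, and Cauchy-Schwarz removes the unitary. This also halves one term
of the constant. The square and hexagonal cases are read off the identity
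from a table of lattice coordinates. We retain from~\cite{srcr} the
commutator form of the adjoint dissipator, the summation over rotations, the
use of Young's inequality on the drift, and the observation that periodic
observables commute with the stabilizers.

Sec.~\ref{sec:model} introduces the equation and proves the identity.
Sec.~\ref{sec:stability} states the energy bound and Sec.~\ref{sec:rates}
the reduction to the torus; Sec.~\ref{sec:conclusion} concludes. The three
theorems of~\cite{srcr} are proved in Appendices~\ref{adx:energy}
and~\ref{adx:torus}. The other two appendices are complements.
Appendix~\ref{adx:spectrum} proves the spectral estimates for the square
code, which~\cite{srcr} deduces from~\cite{michel}.
Appendix~\ref{adx:solutions} justifies the differentiation of the energy,
which is formal in~\cite{srcr}.

\section{Lindblad master equation}
\label{sec:model}

Let $\q,\p$ be the quadratures on $L^2(\mathbb R,\mathbb C)$, with
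$[\q,\p]=i$, and let $\N=\frac12(\q^2+\p^2-1)$. Fix $\epsilon,\eta>0$, a
noise strength $\kappa\geq0$ and an integer $M\geq2$, and set
\[
  \cA=e^{-\epsilon\eta/2},\qquad \delta=\cA\epsilon .
\]
For $0\leq k<2M$ and $\alpha_k=k\pi/M$, define
\begin{gather*}
  \q_k=\q\cos\alpha_k+\p\sin\alpha_k,\qquad
  \p_k=\p\cos\alpha_k-\q\sin\alpha_k,\\
  \UU_k=e^{i\eta\q_k},\qquad \BB_k=\cA-\delta\p_k,\qquad
  \LL_k=\UU_k\BB_k-1 .
\end{gather*}
With $\cD[\LL]\rho=\LL\rho\LL^\dagger
-\frac12(\LL^\dagger\LL\rho+\rho\LL^\dagger\LL)$, the equation
of~\cite{srcr} is
\begin{equation}
  \frac{d}{dt}\rho_t=\cG(\rho_t),\qquad
  \cG=\sum_{k=0}^{2M-1}\cD[\LL_k]+\kappa\,\cD[\q]+\kappa\,\cD[\p].
  \label{eq:lindblad}
\end{equation}
Each pair $(\q_k,\p_k)$ satisfies $[\q_k,\p_k]=i$ and changes sign under
$k\mapsto k+M$. Since $\sum_ke^{2i\alpha_k}=0$ for $M\geq2$, we also have
\begin{equation}
  \sum_k\q_k^2=\sum_k\p_k^2=M(2\N+1),\qquad
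  \sum_k\cD[\p_k]=M\big(\cD[\q]+\cD[\p]\big).
  \label{eq:isotropy}
\end{equation}

We work with operators that, together with their adjoints, preserve the
Schwartz space $\mathcal S$, and we read identities and inequalities on
$\mathcal S$. Write $\re\X=\frac12(\X+\X^\dagger)$. For Hermitian $\OO$, the
adjoint dissipator is $\cD^*[\LL](\OO)=\re(\LL^\dagger[\OO,\LL])$. The state
enters our proofs only through the relation
\begin{equation}
  \frac{d}{dt}\Tr(\OO\rho_t)=\Tr\big(\cG^*(\OO)\rho_t\big),
  \label{eq:dual}
\end{equation}
which~\cite{srcr} uses formally. To be precise, we call \emph{solution} a
trace-norm continuous family of density operators satisfying
Eq.~\eqref{eq:dual} whenever $\OO$ and $\cG^*(\OO)$ are bounded.
Appendix~\ref{adx:solutions} shows that solutions exist, and that
Eq.~\eqref{eq:dual} extends to $\OO=\N$ when $\Tr(\N\rho_0)<\infty$.

Let $\partial_k\OO=i[\p_k,\OO]$ denote the derivative in the direction of
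$\q_k$.

\begin{lem}
\label{lem:split}
Let $\OO$ be Hermitian, and assume that $\partial_k\OO$ commutes with
$\UU_k$ for each $k$. Then
\begin{equation}
  \cG^*(\OO)=\sum_{k=0}^{2M-1}\Big(
  \frac{M\delta^2+\kappa}{2M}\,\partial_k^2\OO
  -\delta\sin(\eta\q_k)\,\partial_k\OO
  +\re\big(\LL_k^\dagger[\OO,\UU_k]\BB_k\big)\Big).
  \label{eq:split}
\end{equation}
\end{lem}

\begin{proof}
Drop the index $k$. The product rule gives
$[\OO,\LL]=[\OO,\UU]\BB-i\delta\,\UU\,\partial\OO$. Since
$\LL^\dagger\UU=\BB-\UU$,
\[
  \cD^*[\LL](\OO)=\re(-i\delta\,\BB\,\partial\OO)
  +\re(i\delta\,\UU\,\partial\OO)+\re\big(\LL^\dagger[\OO,\UU]\BB\big).
\]
The first term is
$-\frac{i\delta}2[\BB,\partial\OO]=\frac{\delta^2}2\partial^2\OO$. The
second is $-\delta\sin(\eta\q)\,\partial\OO$, because $\partial\OO$ is
Hermitian and commutes with $\UU$. Finally
$\cD^*[\p_k]=\frac12\partial_k^2$, so by Eq.~\eqref{eq:isotropy} the noise
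contributes $\frac\kappa{2M}\sum_k\partial_k^2\OO$.
\end{proof}

We call the last term of Eq.~\eqref{eq:split} the \emph{remainder}.

\section{Stability analysis}
\label{sec:stability}

In this section $\eta>0$ and $M\geq2$ are arbitrary. Set
\[
  \phi=(2-\epsilon\eta/2)\,\cA-1 .
\]
The condition $\epsilon\eta/2<0.4$ of~\cite{srcr} implies
$\phi>1.6\,e^{-0.4}-1>0$.

\begin{thm}
\label{thm:energy}
Assume $\phi>0$, and let $\rho_t$ solve Eq.~\eqref{eq:lindblad} with
$M\geq2$ and $\Tr(\N\rho_0)<\infty$. For every $r\in(0,1)$ and $t\geq0$,
\[
  \frac d{dt}\Tr(\N\rho_t)\leq-\lambda\Tr(\N\rho_t)+\mu,
\]
where
\begin{align*}
  \lambda&=2M\cA\,r\epsilon\eta\,\phi,\\
  \mu&=M\cA\Big[(\epsilon^2+\eta^2)\cA+\frac{\epsilon\eta^3}4
       +\frac{\epsilon}{2\eta(1-r)\phi}-r\epsilon\eta\,\phi\Big]+\kappa .
\end{align*}
\end{thm}

The proof is in Appendix~\ref{adx:energy}. Taking $\kappa=0$ gives
\cite[Theorem~1]{srcr}, which has the same $\lambda$ and has
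$\epsilon\eta^3/2$ in place of $\epsilon\eta^3/4$. Integrating the
inequality bounds the energy uniformly in time.

\begin{cor}
With the assumptions of Theorem~\ref{thm:energy},
\[
  \Tr(\N\rho_t)\leq e^{-\lambda t}\Tr(\N\rho_0)
  +(1-e^{-\lambda t})\,\mu/\lambda .
\]
\end{cor}

The restriction $M\geq2$ is not written in~\cite{srcr}, but the proof there
uses it through Eq.~\eqref{eq:isotropy}, and it is necessary. Indeed,
Eq.~\eqref{eq:split} remains valid for $M=1$ and $\kappa=0$. For $\OO=\N$
its remainder then involves only $\p$ and $e^{\pm i\eta\q}$. Translate a
fixed state in $\mathcal S$ by $2\pi n/\eta$ in position. The mean of
$\cG^*(\N)$ is $O(n)$, whereas that of $\N$ grows like $n^2$. Hence no
bound of the above form holds with $\lambda>0$.

\section{Explicit decoherence rates}
\label{sec:rates}

We now specialize to the two qubit codes, and write $\q'=\q_{M-1}$:
\begin{align*}
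  \text{square code:}&\quad M=2,\quad \eta^2=4\pi,\quad \q'=\p;\\
  \text{hexagonal code:}&\quad M=3,\quad \eta^2=8\pi/\sqrt3,\quad
  \q'=-\tfrac12\q+\tfrac{\sqrt3}2\p .
\end{align*}
Logical information is carried by $2\pi$-periodic functions of
$\frac\eta2\q$ and $\frac\eta2\q'$. Let $\VV=e^{i\eta\q/2}$ and
$\WW=e^{i\eta\q'/2}$. To a smooth function
$h=\sum_{m,n}h_{mn}e^{i(m\theta_1+n\theta_2)}$ on the torus
$(\mathbb R/2\pi\mathbb Z)^2$ we associate the bounded operator
\[
  \Op(h)=\sum_{m,n\in\mathbb Z}h_{mn}\VV^m\WW^n .
\]
For $h=f(\theta_1)g(\theta_2)$, this is the operator
$f(\frac\eta2\q)\,g(\frac\eta2\q')$ considered in~\cite{srcr}.

\begin{thm}[Square and hexagonal cases]
\label{thm:torus}
Let $\rho_t$ solve Eq.~\eqref{eq:lindblad} for one of the two codes, and
let $h$ be smooth on the torus. Then
\[
  \frac d{dt}\Tr\big(\Op(h)\rho_t\big)
  =-\cA\epsilon\eta\,\Tr\big(\Op(\cL_\sigma h)\rho_t\big),\qquad
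  \sigma=\frac{M\cA\epsilon\eta}8+\frac{\kappa\eta}{8\cA\epsilon}.
\]
For the square code,
\[
  \cL_\sigma=\cT_\sigma\otimes1+1\otimes\cT_\sigma,\qquad
  \cT_\sigma f=\sin(2\theta)f'-\sigma f''.
\]
For the hexagonal code,
\begin{align*}
  \cL_\sigma={}&
  \big(\sin2\theta_1+\tfrac12\sin(2\theta_1+2\theta_2)
       -\tfrac12\sin2\theta_2\big)\partial_{\theta_1}\\
  &+\big(\sin2\theta_2+\tfrac12\sin(2\theta_1+2\theta_2)
       -\tfrac12\sin2\theta_1\big)\partial_{\theta_2}\\
  &-\sigma\big(\partial_{\theta_1}^2
       -\partial_{\theta_1}\partial_{\theta_2}+\partial_{\theta_2}^2\big).
\end{align*}
\end{thm}

The proof is in Appendix~\ref{adx:torus}. Product functions $h$ give
\cite[Theorems~3 and~5]{srcr}. The case of factors $f,g$ that are only
$C^2$ follows by approximating them in $C^2$, since the expectation values
then converge uniformly in $t$.

If $\cL_\sigma h=\nu h$, the mean of $\Op(h)$ thus decays exactly at rate
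$\cA\epsilon\eta\,\nu$. For the square code, these rates are determined by
the eigenvalues $0=\mu_{0,\sigma}<\mu_{1,\sigma}\leq\mu_{2,\sigma}\leq\dots$
of the Sturm-Liouville operator $\cT_\sigma$ on $2\pi$-periodic functions.

\begin{prop}
\label{prop:spectrum}
We have $\mu_{2,\sigma}\geq\frac23(1+\sigma)$ for every $\sigma>0$, and
$\mu_{1,\sigma}\sim\frac4\pi e^{-1/\sigma}$ as $\sigma\to0^+$.
\end{prop}

This is \cite[Fact~4]{srcr} with an explicit gap; a direct proof is in
Appendix~\ref{adx:spectrum}. For the square code, $\cL_\sigma$ therefore has
the eigenvalues $0,\mu_{1,\sigma},\mu_{1,\sigma},2\mu_{1,\sigma}$, and all
the others exceed $\frac23$. The smallest nonzero rate is equivalent to
$\frac4\pi\cA\epsilon\eta\,e^{-1/\sigma}$ as $\sigma\to0^+$. We do not
reprove the eigenvalue asymptotics for the hexagonal code,
which~\cite{srcr} obtains from~\cite{michel}.

\section{Conclusion}
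\label{sec:conclusion}

The two effects of the engineered dissipation correspond to the two parts
of Eq.~\eqref{eq:split}. Periodic observables see only the drift and the
diffusion, and quadrature noise only increases the diffusion constant. The
confinement in energy comes from the remainder. Other noise processes, such
as photon loss, were studied numerically in~\cite{srcr} and are not covered
here.

\appendix

\section{Proof of Theorem~\ref{thm:energy}}
\label{adx:energy}

Lemma~\ref{lem:split} applies to $\N$, since $\partial_k\N=\q_k$; moreover
$\partial_k^2\N=1$. Consider one summand of Eq.~\eqref{eq:split} and drop
the index $k$. From $\UU^\dagger\p\UU=\p+\eta$ we get
\[
  [\N,\UU]=\eta\,\UU(\p+\tfrac\eta2)=\eta\,(\p-\tfrac\eta2)\UU .
\]
As $\LL^\dagger=\BB\UU^\dagger-1$ and $\BB=\cA-\delta\p$, it follows that
\begin{equation}
  \LL^\dagger[\N,\UU]\BB
  =\eta(\p+\tfrac\eta2)\BB^2-\cA[\N,\UU]
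   +\delta\eta\,(\p-\tfrac\eta2)\UU\p .
  \label{eq:remainder}
\end{equation}
The inequality
$\re(\X^\dagger\Y)\leq\frac12(\X^\dagger\X+\Y^\dagger\Y)$ handles both the
last term, with $\Y=\UU\p$, and the drift:
\[
  \re\big((\p-\tfrac\eta2)\UU\p\big)\leq\p^2-\tfrac\eta2\p+\tfrac{\eta^2}8,
  \qquad
  -\q\sin(\eta\q)\leq a\q^2+\tfrac1{4a}\quad(a>0).
\]

Now sum over $k$. The odd powers of $\p$ and the term
$\re[\N,\UU]=i[\N,\sin(\eta\q)]$ change sign under $k\mapsto k+M$, so they
cancel. The even part of the polynomial
$\eta(\p+\frac\eta2)(\cA-\delta\p)^2$ is
$\frac12\cA^2\eta^2-\delta\eta(\phi+1)\p^2$. Therefore
\[
  \cG^*(\N)\leq\kappa
  +M\Big(\delta^2+\cA^2\eta^2+\frac{\delta\eta^3}4+\frac\delta{2a}\Big)
  +\delta\sum_k\big(a\,\q_k^2-\eta\phi\,\p_k^2\big).
\]
Take $a=(1-r)\eta\phi$. By Eq.~\eqref{eq:isotropy}, the last term equals
$-r\delta\eta\phi M(2\N+1)$. This is $\cG^*(\N)\leq-\lambda\N+\mu$, and
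Eq.~\eqref{eq:dual} concludes. \qed

\section{Proof of Theorem~\ref{thm:torus}}
\label{adx:torus}

For both codes, $\q_k=a_k\q+b_k\q'$ with integers $a_k,b_k$. Since
$\partial_k\q_j=\cos(\alpha_k-\alpha_j)$, differentiating $\VV^m\WW^n$ gives
\[
  \partial_k\Op(h)=\tfrac\eta2\Op(d_kh),\qquad
  d_k=\cos(\alpha_k)\,\partial_{\theta_1}
      +\cos(\alpha_k-\alpha_{M-1})\,\partial_{\theta_2}.
\]
The values for $k<M$ are as follows; all signs are reversed for $k+M$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cc|ccc}
  &\multicolumn{2}{c|}{\text{square}}&\multicolumn{3}{c}{\text{hexagonal}}\\
  k&0&1&0&1&2\\ \hline
  (a_k,b_k)&(1,0)&(0,1)&(1,0)&(1,1)&(0,1)\\
  d_k&\partial_{\theta_1}&\partial_{\theta_2}
  &\partial_{\theta_1}-\frac12\partial_{\theta_2}
  &\frac12\partial_{\theta_1}+\frac12\partial_{\theta_2}
  &\partial_{\theta_2}-\frac12\partial_{\theta_1}
\end{array}
\]
In both cases $[\frac\eta2\q,\frac\eta2\q']=i\pi$, so the Weyl relations
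give $\VV\WW=-\WW\VV$ and $\UU_k=\VV^{2a_k}\WW^{2b_k}$. Hence $\UU_k$
commutes with every $\Op(h)$ and with its adjoint, and
\[
  \sin(\eta\q_k)\Op(h)=\Op\big(\sin(2a_k\theta_1+2b_k\theta_2)\,h\big).
\]
Apply Lemma~\ref{lem:split} to the real and imaginary parts of the operator
$\Op(h)$. The remainder vanishes, and the indices $k$ and $k+M$ contribute
equally. With $\sigma=(M\delta^2+\kappa)\eta/(8\delta)$, we obtain
$\cG^*(\Op(h))=-\delta\eta\Op(\cL_\sigma h)$, where
\[
  \cL_\sigma=\sum_{k=0}^{M-1}\Big(\sin(2a_k\theta_1+2b_k\theta_2)\,d_k
  -\frac{2\sigma}M\,d_k^2\Big).
\]
Inserting the table gives the two stated operators, and
Eq.~\eqref{eq:dual} concludes. \qed

\section{Proof of Proposition~\ref{prop:spectrum}}
\label{adx:spectrum}

The tools are classical: differentiation of the eigenvalue equation, as
in~\cite{chenwang}, and weighted Hardy inequalities, as
in~\cite{muckenhoupt}. A closely related gap estimate for the von Mises
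weight appears in \cite[Proposition~5.1]{vonmises}.

Let $w=e^{-\sin^2\theta/\sigma}$. Then $\cT_\sigma f=-\sigma(wf')'/w$, so
$\cT_\sigma$ is the operator on $L^2(w\,d\theta)$ with quadratic form
$\sigma\int wf'^2$.

\paragraph{The gap.}
Cut the circle at $\pm\pi/2$ into two identical intervals. By the min-max
principle, $\mu_{2,\sigma}$ is at least the first nonzero Neumann eigenvalue
$\nu$ on $[-\frac\pi2,\frac\pi2]$. Let $g$ be the derivative of a
corresponding real eigenfunction, so that $g(\pm\frac\pi2)=0$. Normalize
$\int wg^2=1$, and set $s=\int wg^2\sin^2\theta$ and $G=wg$. The derivative
of the eigenvalue equation can be written in two ways:
\[
  \cT_\sigma g+2\cos(2\theta)g=\nu g,\qquad -\sigma(G'/w)'=\nu g .
\]
Integrate both against $G$. The first gives $\nu\geq2-4s$, and the second
gives $\nu=\sigma\int G'^2/w$. Integrating the cross term by parts, we then
have
\[
  0\leq\sigma\int\frac{(G'+G\tan\theta)^2}w=\nu-\sigma-2s ,
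\]
as $G^2\tan\theta$ vanishes at the endpoints. Eliminating $s$ yields
$3\nu\geq2+2\sigma$.

\paragraph{The small eigenvalue.}
Let $\nu_1>0$ be the lowest eigenvalue on $[0,\frac\pi2]$ with
$f'(0)=f(\frac\pi2)=0$. By even reflection at $0$ and odd reflection at
$\frac\pi2$, it is also an eigenvalue on the circle. Set
$I_\pm=\int_0^{\pi/2}w^{\pm1}$. Then $I_-=e^{1/\sigma}I_+$, and
$I_+\sim\frac12\sqrt{\pi\sigma}$ as $\sigma\to0^+$ by Laplace's method.

If $f(\frac\pi2)=0$, Cauchy-Schwarz gives $f(\theta)^2\leq I_-\int wf'^2$,
whence $\nu_1\geq\sigma/(I_+I_-)$. Conversely, the test function
$u(\theta)=I_-^{-1}\int_\theta^{\pi/2}w^{-1}$ satisfies
$\int wu'^2=1/I_-$. It takes values in $[0,1]$ and tends to $1$ uniformly
on $[0,\frac\pi4]$, where $w$ concentrates, so $\int wu^2\sim I_+$. Thus
\[
  \nu_1\sim\frac\sigma{I_+I_-}\sim\frac4\pi e^{-1/\sigma}.
\]
For small $\sigma$ we have $0<\nu_1<\mu_{2,\sigma}$, so
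$\nu_1=\mu_{1,\sigma}$. \qed

\section{Solutions of the Lindblad equation}
\label{adx:solutions}

This appendix is not needed in the formal setting of~\cite{srcr}. Here
$\LL$ ranges over the $\LL_k$, $\sqrt\kappa\,\q$ and $\sqrt\kappa\,\p$, and
$\Lambda=(1+\N)^{1/2}$. The cubic terms of Eq.~\eqref{eq:remainder} cancel
in the sum over $k$. Hence $\cG^*(\N)$, like each $[\N,\LL]$, is a sum of
bounded operators multiplied on either side by an affine function of
$\q,\p$. It follows that
\[
  \QQ=\Lambda^{-1}\cG^*(\N)\Lambda^{-1}
  \quad\text{and}\quad\Lambda^{-1}[\N,\LL]\Lambda^{-1}
\]
are bounded. For $\rho$ of finite energy, $\Tr(\cG^*(\N)\rho)$ means
$\Tr(\QQ\,\Lambda\rho\Lambda)$.

\paragraph{Eq.~\eqref{eq:dual} for $\OO=\N$.}
Let $\rho_t$ be a solution and $E(t)=\Tr(\N\rho_t)$, with $E(0)<\infty$. As
in~\cite{cf}, we regularize $\N$ by $\N_\tau=\N\RR$, where
$\RR=(1+\tau\N)^{-1}$ and $0<\tau\leq1$. The resolvent identities
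\[
  [\N_\tau,\LL]=\RR[\N,\LL]\RR,\qquad
  \LL^\dagger\RR=\RR\LL^\dagger-\tau\RR[\N,\LL]^\dagger\RR
\]
give
\[
  \cG^*(\N_\tau)
  =\Lambda\Big(\RR\QQ\RR-\sum_{\LL}\TT_{\LL}^\dagger\TT_{\LL}\Big)\Lambda,
  \qquad
  \TT_{\LL}=(\tau\RR)^{1/2}\Lambda\,
  \big(\Lambda^{-1}[\N,\LL]\Lambda^{-1}\big)\RR .
\]
So $\cG^*(\N_\tau)$ is bounded and is at most $\|\QQ\|(1+\N_\tau)$.
Gr\"onwall's lemma and monotone convergence show that $E$ is locally
bounded. As $\tau\to0$, the contractions $\RR$ and $(\tau\RR)^{1/2}\Lambda$
tend strongly to $1$ and $0$. Dominated convergence in the integrated
Eq.~\eqref{eq:dual} for $\N_\tau$ then yields
\[
  E(t)=E(0)+\int_0^t\Tr(\QQ\,\Lambda\rho_s\Lambda)\,ds .
\]
In particular $E$ is continuous. By Dini's theorem, the series for
$\Tr(\Lambda\rho_s\Lambda)=1+E(s)$ in the Fock basis converges locally
uniformly in $s$. The positive operator $\Lambda\rho_s\Lambda$ is therefore
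a locally uniform limit, in trace norm, of its finite Fock truncations,
which are continuous in $s$. The integrand is thus continuous, and
Eq.~\eqref{eq:dual} holds for $\N$ at every $t\geq0$.

\paragraph{Existence.}
We use two known results on the minimal semigroup associated with $\cG$.
First, it preserves the trace if $\Phi=\sum\LL^\dagger\LL$ and some operator
$\mathbf C$ are self-adjoint with the same domain and with core
$\mathcal S$, and satisfy $\Phi\leq\mathbf C$ and
$\cG^*(\mathbf C)\leq b\,\mathbf C$ on $\mathcal S$ for a constant $b$
\cite[Corollary~4.5]{cf}. Second, when it preserves the trace, the domain of
its Heisenberg generator consists of all bounded $\OO$ for which the form
$\cG^*(\OO)$ is bounded (\cite[Chapter~3]{fagnola}; see also
\cite[Corollary~6.10]{wong}). Its trajectories are then solutions in our
sense.

By Eq.~\eqref{eq:isotropy}, $\Phi$ differs from
$(M\delta^2+\kappa)(2\N+1)$ by a symmetric $\Lambda$-bounded operator. By
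the Kato-Rellich theorem, it is self-adjoint on the domain of $\N$, with
core $\mathcal S$. The criterion thus holds with $b=\|\QQ\|$ and
$\mathbf C=c(1+\N)$ for $c$ large, and a solution exists for every initial
density operator.

\end{document}
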